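# A Short Convergence Proof For A Fourth-Order Solver And Its Multi-Point Extension For Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sivakumar and Jayaraman studied a two-step solver of order four for nonlinear systems and a multi-point extension of order $2k+4$. We give a short common proof of both convergence theorems near a zero with nonsingular Jacobian. Every step after the Newton point is written as a correction of one fixed type, and a single lemma shows that such a correction gains two orders. The orders hold when the third derivative is Lipschitz continuous. For five times differentiable systems the same argument gives the error equations. The published error constants are right for one equation but wrong in general for systems. We correct them and give counterexamples to the published forms.

*Mathematics Subject Classification: 65H10.*

## 1 Introduction

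Let $G:D\subseteq\mathbb R^n\to\mathbb R^n$ be smooth on an open set $D$, and let $\alpha$ be a zero of $G$ at which the Jacobian is nonsingular. Newton's method

$$x^{(r+1)}=x^{(r)}-[G'(x^{(r)})]^{-1}G(x^{(r)}),\qquad r=0,1,2,\dots,$$

converges locally to $\alpha$ with order two. Multi-point methods [15] raise the order without using second derivatives. Jarratt [10] reached order four for one equation by evaluating the derivative once more, two thirds of the way along the Newton step. Sharma, Guha and Sharma [12] gave a method of this kind for systems.

Sivakumar and Jayaraman [14] considered the solvers (1) and (2) below, and showed in their Theorems 3 and 4 that the orders are $4$ and $2k+4$. Their proof expands both Jacobians, both inverses and the weight matrices in powers of the error, and then multiplies the series. Convergence is treated separately, using Ostrowski's fixed point theorem and an auxiliary differentiability theorem.

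The fourth-order solver turns out to be the method of [12] written differently (Remark 1). Argyros and George [2] proved its local convergence under conditions on the first derivative only. Orders of related Jarratt-type methods have been obtained from derivatives up to the third, without Taylor series, in [3, 9, 11]. Those papers aim at weak hypotheses and computable bounds, and we have not compared our proof with theirs line by line. We know of no proof other than that of [14] for the family (2).

Our proof expands the Jacobian along the Newton step. The expansion shows that the fourth-order step is itself a correction of the Newton point, of the same type as all the later steps. One lemma then yields both orders and both error equations. Convergence follows directly from the error bound, and the only outside tool is Taylor's formula.

Several ingredients are familiar. Normalizing by a Jacobian is standard in affine invariant theory [6]. Expanding a residual about the current iterate is customary in semilocal analyses of Jarratt-type methods [1, 7], and quadrature along the Newton step is a known source of such methods [8]. Correction steps that gain two orders appear in [5, 13]. What we add is the reduction of both theorems of [14] to one such step, together with the correct constants for systems.

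Section 2 states the algorithms and proves two lemmas. Section 3 contains the convergence theorems. Section 4 compares the error equations with those of [14] on two systems, and Section 5 concludes.

## 2 Algorithms and Preliminaries

Write $x$ for the current iterate and put

$$u=[G'(x)]^{-1}G(x),\qquad y=x-\tfrac23u,\qquad \tau=[G'(x)]^{-1}G'(y).$$

**Fourth order solver.** The next iterate is

$$\mu_0=x-H_1[G'(y)]^{-1}G(x),\qquad H_1=I+\tfrac14(\tau-I)+\tfrac38(\tau-I)^2. \tag{1}$$

**$(2k+4)$th order solver.** For a fixed $k\ge1$ the next iterate is $\mu_k$, where for $j=1,\dots,k$

$$\mu_j=\mu_{j-1}-H_2[G'(x)]^{-1}G(\mu_{j-1}),\qquad H_2=I+\tfrac32(\tau^{-1}-I)+\tfrac{15}{8}(\tau^{-1}-I)^2. \tag{2}$$

**Definition 1.** The zero $\alpha$ is a *point of attraction* of an iteration if, for every $x^{(0)}$ near $\alpha$, the iterates are defined, lie in $D$ and tend to $\alpha$. The convergence has *order (at least) $m$* if moreover the errors $E^{(r)}=x^{(r)}-\alpha$ satisfy $\|E^{(r+1)}\|\le M\|E^{(r)}\|^m$ for a constant $M$.

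We use the following hypothesis.

**(H)** $G$ is of class $C^4$ near $\alpha$, $G(\alpha)=0$, $G'(\alpha)$ is nonsingular, and $G^{(4)}(p)-G^{(4)}(\alpha)=O(\|p-\alpha\|)$.

The smoothness required in (H) holds whenever $G$ is five times differentiable near $\alpha$, as it is in the expansions of [14].

Let $C_i=\frac1{i!}[G'(\alpha)]^{-1}G^{(i)}(\alpha)$, a symmetric $i$-linear map. For a vector $v$, the symbol $C_iv^i$ is the vector $C_i(v,\dots,v)$, and $C_iv^{i-1}$ is the matrix $w\mapsto C_i(v,\dots,v,w)$. Put

$$e=x-\alpha,\qquad q=C_2e^2.$$

We write $O_m$ for any quantity of norm at most a constant times $\|e\|^m$, the constant being independent of $x$ near $\alpha$.

For fixed $x$, define

$$F=[G'(x)]^{-1}G,\qquad z=x-u,\qquad S=\tfrac34(I-\tau).$$

Thus $z$ is the Newton point, and $F(\alpha)=0$, $F(x)=u$, $F'(x)=I$, $F'(y)=\tau$. Near $\alpha$ we have $[G'(x)]^{-1}=[G'(\alpha)]^{-1}+O_1$. Hence $u=O_1$, the matrix $\tau=I+O_1$ is invertible, and (H) gives

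$$\tfrac1{i!}F^{(i)}(p)=C_i+O_1\qquad\text{for } p=\alpha+O_1,\quad i=2,3,4. \tag{3}$$

**Lemma 1.** *Under (H) we have $z-\alpha=q+O_3$, $S=C_2e+O_2$, and*

$$F(z)=Su+\tfrac19C_4e^4+O_5, \tag{4}$$

$$F'(\alpha)=I-2S+C_3e^2-2C_2q+O_3. \tag{5}$$

**Proof.** Taylor's formula at $x$ gives $0=F(\alpha)=u-e+q+O_3$. So $z-\alpha=e-u=q+O_3$, and in particular $u=e+O_2$. By (3), the matrices $A_i=\frac1{i!}F^{(i)}(x)u^{i-1}$ satisfy $A_i=C_ie^{i-1}+O_i$, and

$$F'(x-tu)=I-2tA_2+3t^2A_3-4t^3A_4+O_4,\qquad 0\le t\le1.$$

Taking $t=\frac23$, taking $t=1$, and integrating over $t$, we obtain in turn

$$\begin{aligned}
S&=A_2-A_3+\tfrac89A_4+O_4,\\
F'(z)&=I-2A_2+3A_3+O_3=I-2S+A_3+O_3,\\
F(z)&=u-\int_0^1F'(x-tu)u\,dt=(A_2-A_3+A_4)u+O_5.
\end{aligned}$$

The first line gives $S=C_2e+O_2$, and the first and third give (4). The second gives (5), because $F'(\alpha)=F'(z)-F''(z)(z-\alpha)+O_4=F'(z)-2C_2q+O_3$. ■

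In words, $Su$ is the value of $F(z)$ predicted by the Radau rule with nodes $0,\frac23$ and weights $\frac14,\frac34$. Also, $I+2S$ inverts $F'(\alpha)$ up to $O_2$. The next lemma uses this second fact.

**Lemma 2 (Correction step).** *Assume (H). Let $c$ be a constant, let $K=I+2S+cS^2+O_3$, and let $p=\alpha+d$ with $d=O_2$. Then*

$$p-KF(p)-\alpha=-M_c\,d-C_2d^2+O(\|e\|^3\|d\|),$$

*where $M_c=C_3e^2+(c-4)(C_2e)^2-2C_2q$.*

**Proof.** By (5) and $S=C_2e+O_2$, we have $KF'(\alpha)=I+M_c+O_3$, with $M_c=O_2$. Taylor's formula at $\alpha$ gives $F(p)=F'(\alpha)\big(d+C_2d^2+O(\|d\|^3)\big)$. Therefore $KF(p)=d+M_cd+C_2d^2+O(\|e\|^3\|d\|)$. ■

## 3 Analysis of Convergence

**Theorem 1.** *Assume (H). Then $\alpha$ is a point of attraction of the iteration (1), the convergence has order four, and*

$$E^{(r+1)}=L_1(E^{(r)})+O(\|E^{(r)}\|^5),$$

*where, with $q=C_2e^2$,*

$$L_1(e)=\tfrac19C_4e^4-C_3(e,e,q)+\tfrac43(C_2e)^2q+C_2(q,q). \tag{6}$$

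**Proof.** Since $\tau=I-\frac43S$, we have $H_1=I-\frac13S+\frac23S^2=(I+S)\tau+2S^2$. Also $[G'(y)]^{-1}G(x)=\tau^{-1}u$, and $S$ commutes with $\tau$. So (1) reads

$$\mu_0=z-K\,Su,\qquad K=I+2S\tau^{-1}=I+2S+\tfrac83S^2+O_3. \tag{7}$$

By (4),

$$\mu_0=z-KF(z)+\tfrac19C_4e^4+O_5.$$

Lemma 2, with $p=z$, $d=q+O_3$ and $c=\frac83$, now gives

$$\mu_0-\alpha=-M_{8/3}\,q-C_2(q,q)+\tfrac19C_4e^4+O_5=L_1(e)+O_5.$$

In particular, $\mu_0$ is defined and $\|\mu_0-\alpha\|\le M\|e\|^4$ on some ball $\|e\|<\delta$ contained in $D$. Decrease $\delta$ until $M\delta^3\le\frac12$. Each iteration then maps the ball into itself and at least halves the error, so $\alpha$ is a point of attraction. ■

**Theorem 2.** *Assume (H) and let $k\ge1$. Then $\alpha$ is a point of attraction of the iteration (2), the convergence has order $2k+4$, and*

$$E^{(r+1)}=\big(-L_2(E^{(r)})\big)^kL_1(E^{(r)})+O(\|E^{(r)}\|^{2k+5}),$$

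*where $L_2(e)$ is the matrix*

$$L_2(e)=C_3e^2+2(C_2e)^2-2C_2q. \tag{8}$$

**Proof.** Since $\tau^{-1}-I=\frac43S+\frac{16}9S^2+O_3$, we have $H_2=I+2S+6S^2+O_3$. Each step of (2) is $\mu_j=\mu_{j-1}-H_2F(\mu_{j-1})$, so Lemma 2 applies with $c=6$, and $M_6=L_2(e)$. If $d=\mu_{j-1}-\alpha=O_4$, the term $C_2d^2$ is absorbed in the remainder, and

$$\mu_j-\alpha=\big(-L_2(e)+O_3\big)(\mu_{j-1}-\alpha).$$

Starting from $\mu_0-\alpha=L_1(e)+O_5$, induction shows that each $\mu_j$ lies in $D$ for small $e$ and that

$$\mu_j-\alpha=(-L_2(e))^jL_1(e)+O_{2j+5}.$$

Hence $\|\mu_k-\alpha\|\le M\|e\|^{2k+4}$ near $\alpha$, and attraction follows as in Theorem 1. ■

**Remark 1.** Multiplying out gives $H_1\tau^{-1}=\frac98\tau^{-1}-\frac12I+\frac38\tau$. This is the weight of Sharma, Guha and Sharma [12], as reproduced in [14, (21)]. The two methods therefore have the same iterates, which explains their identical errors in Tables 2–4 of [14].

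**Remark 2.** Attraction and the orders $4$ and $2k+4$ persist if the smoothness in (H) is weakened to Lipschitz continuity of $G'''$ near $\alpha$. In the proof of Lemma 1, omit $A_4$ and expand $F'(x-tu)$ with remainder $O_3$. The only conclusion that changes is (4), which becomes $F(z)=Su+O_4$. Lemma 2 is unaffected. Then (7) gives $\mu_0-\alpha=O_4$, and each further step multiplies the error by $O_2$.

**Remark 3.** The constants printed in [14], in Theorem 3 and in the proof of Theorem 4, are

$$\widetilde L_1=\tfrac19C_4-\tfrac{14}9C_2C_3+\tfrac73C_2^3+\tfrac59C_3C_2,\qquad \widetilde L_2=C_3.$$

With the product convention of that paper,

$$\begin{aligned}
\widetilde L_1e^4-L_1(e)&=\tfrac{14}9\big[C_3(e,e,q)-C_2(e,C_3e^3)\big]+\big[(C_2e)^2q-C_2(q,q)\big],\\
\widetilde L_2e^2-L_2(e)&=2\big[C_2q-(C_2e)^2\big].
\end{aligned}$$

All three brackets vanish when $n=1$. The printed error equations thus follow from ours for one equation, and whenever these differences vanish. For general systems they are false, as the next section shows, and (6) and (8) replace them. Terms that coincide for one equation but differ for systems are also familiar from Runge–Kutta theory [4].

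## 4 Test Problems

In both problems $\alpha=0$ and $G'(\alpha)=I$.

**Test Problem 1.** Let $G(x)=(x_1+x_2^2,\ x_2+x_1^2)^T$. Then $C_2(v,w)=(v_2w_2,\ v_1w_1)^T$ and $C_3=C_4=0$. Take $x=(t,-t)^T$ and write $\mathbf 1=(1,1)^T$. We find

$$q=t^2\mathbf 1,\qquad (C_2e)^2=-t^2I,\qquad C_2(q,\mathbf 1)=t^2\mathbf 1.$$

So $L_1(e)=-\frac13t^4\mathbf 1$ and $L_2(e)\mathbf 1=-4t^2\mathbf 1$. Theorems 1 and 2 give

$$\mu_k=-\frac{4^k}{3}\,t^{2k+4}\,\mathbf 1+O(|t|^{2k+5}),\qquad k\ge0.$$

The exponent $2k+4$ in the error bound therefore cannot be increased. The printed constants would give the coefficient $-\frac73$ for $k=0$ and the coefficient $0$ for every $k\ge1$.

**Test Problem 2.** This problem can be checked exactly, without the theorems. Let $G(x)=(x_1,\ x_2+x_1^3,\ x_3+x_1x_2)^T$ and $x=(t,0,0)^T$. Then

$$u=\begin{pmatrix}t\\-2t^3\\2t^4\end{pmatrix},\qquad S=\begin{pmatrix}0&0&0\\2t^2&0&0\\-3t^3&t/2&0\end{pmatrix},\qquad S^3=0.$$

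Hence $\mu_0=x-u-Su-2S^2u=0$. This agrees with (6), since $q=0$ and $C_4=0$. The printed constant would give the nonzero leading error $-\frac{14}9C_2(e,C_3e^3)=(0,0,-\frac79t^4)^T$.

## 5 Conclusion

Both solvers of [14] consist of a Newton step followed by corrections with a matrix of the form $I+2S+O_2$. The first correction uses a quadrature value of the residual, and the others use the residual itself. Near a zero with nonsingular Jacobian, each correction gains two orders provided $G'''$ is Lipschitz continuous. This accounts for the orders $4$ and $2k+4$. Under (H), the same calculation gives error equations that are valid in every dimension.

## References

[1] I. K. Argyros, D. Chen and Q. Qian, The Jarratt method in Banach space setting, J. Comput. Appl. Math., 51(1994), 103–106.

[2] I. K. Argyros and S. George, Local convergence analysis of an efficient fourth order weighted-Newton method under weak conditions, An. Univ. Vest Timiş. Ser. Mat.-Inform., 56(2018), 23–34.

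[3] I. Bate, K. Senapati, S. George, M. Muniyasamy and C. Godavarma, Jarratt-type methods and their convergence analysis without using Taylor expansion, Appl. Math. Comput., 487(2025), 129112.

[4] J. C. Butcher and H. Podhaisky, Isomeric trees and the order of Runge–Kutta methods, arXiv:2112.01608, 2021.

[5] A. Cordero, J. L. Hueso, E. Martínez and J. R. Torregrosa, Increasing the convergence order of an iterative method for nonlinear systems, Appl. Math. Lett., 25(2012), 2369–2374.

[6] P. Deuflhard and G. Heindl, Affine invariant convergence theorems for Newton's method and extensions to related methods, SIAM J. Numer. Anal., 16(1979), 1–10.

[7] J. A. Ezquerro and M. A. Hernández, Avoiding the computation of the second Fréchet-derivative in the convex acceleration of Newton's method, J. Comput. Appl. Math., 96(1998), 1–12.

[8] M. Frontini and E. Sormani, Third-order methods from quadrature formulae for solving systems of nonlinear equations, Appl. Math. Comput., 149(2004), 771–782.

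[9] S. George, A. Kunnarath, R. Sadananda, J. Padikkal and I. K. Argyros, On obtaining order of convergence of Jarratt-like method without using Taylor series expansion, Comput. Appl. Math., 43(2024), doi:10.1007/s40314-024-02767-7.

[10] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, Math. Comp., 20(1966), 434–437.

[11] M. Muniyasamy, C. Godavarma, S. George, I. Bate and K. Senapati, On obtaining convergence order of a fourth and sixth order method of Hueso et al. without using Taylor series expansion, J. Comput. Appl. Math., 452(2024), 116136.

[12] J. R. Sharma, R. K. Guha and R. Sharma, An efficient fourth order weighted-Newton method for systems of nonlinear equations, Numer. Algorithms, 62(2013), 307–323.

[13] J. R. Sharma and D. Kumar, On a class of efficient higher order Newton-like methods, Math. Model. Anal., 24(2019), 105–126.

[14] P. Sivakumar and J. Jayaraman, New fourth-order iterative solver and its multi-point solver for nonlinear systems, Appl. Math. E-Notes, 22(2022), 543–560.

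[15] J. F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, New Jersey, 1964.
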